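\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\fbox{}\vspace*{1mm}}

\title{A short proof of the condition number bound for two-sided preconditioning of all-at-once systems from a non-local evolutionary equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the two-sided parallel-in-time preconditioner of Lin, Ng and Zhi for a time-fractional diffusion equation, discretized by the L1 scheme in time and central differences in space. Their main theorem states that, if the diffusion coefficient takes values in $[\check a,\hat a]$ with $\check a>0$, then the preconditioned all-at-once matrix has condition number at most $\hat a/\check a$ on every uniform grid. We give a shorter, self-contained proof with the same hypotheses and the same constant. Positivity of the temporal matrix places the image of each vector in an explicit ball that does not depend on that matrix. The triangle inequality then bounds the largest and the smallest singular values together. The idea comes from the classical analysis of alternating direction iterations.
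\end{abstract}

\section{Introduction}\label{sec:intro}
We start from the following problem, which is non-local in time and has a weakly singular kernel:
\begin{align}
&\frac{1}{\Gamma(1-\alpha)}\int_0^t(t-s)^{-\alpha}\,\partial_su({\bf x},s)\,ds=\nabla\cdot(a({\bf x})\nabla u)+f({\bf x},t),\quad {\bf x}\in\Omega,~t\in(0,T],\label{pde}\\
&u|_{\partial\Omega}=0,\qquad u(\cdot,0)=\psi.\label{data}
\end{align}
Here $0<\alpha<1$, $\Omega\subset\mathbb{R}^d$ is an open box, and $0<\check a\le a({\bf x})\le\hat a$.

Write ${\bf L}_p\in\mathbb{R}^{J\times J}$ for the central difference matrix of $-\nabla\cdot(p\nabla)$ on a uniform grid with $J$ interior nodes. In time, take $N$ steps of length $\tau=T/N$. The L1 scheme \cite{sunwu,linxu} gives the lower triangular Toeplitz matrix ${\bf T}\in\mathbb{R}^{N\times N}$ with first column $\tau^{-\alpha}(l_0,\dots,l_{N-1})^{\rm T}$, where
\begin{equation}\label{weights}
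l_0=b_0,\qquad l_k=b_k-b_{k-1}\quad(k\ge1),\qquad b_k=\frac{1}{\Gamma(1-\alpha)}\int_k^{k+1}s^{-\alpha}\,ds.
\end{equation}
Collecting all time levels turns \eqref{pde}--\eqref{data} into the all-at-once system
\begin{equation}\label{system}
{\bf A}{\bf u}={\bf f},\qquad {\bf A}={\bf L}_a\otimes{\bf I}_N+{\bf I}_J\otimes{\bf T}.
\end{equation}

Lin, Ng and Zhi \cite{lnz} precondition \eqref{system} from both sides by
\begin{equation}\label{prec}
{\bf P}_l=(\beta{\bf L}_1)^{\frac12}\otimes{\bf I}_N+(\beta{\bf L}_1)^{-\frac12}\otimes{\bf T},\qquad
{\bf P}_r=(\beta{\bf L}_1)^{\frac12}\otimes{\bf I}_N,\qquad\beta=\sqrt{\check a\hat a}.
\end{equation}
Both matrices can be inverted in parallel in time by fast transforms. The main theorem of that paper \cite[Theorem 4]{lnz} says that ${\bf X}:={\bf P}_l^{-1}{\bf A}{\bf P}_r^{-1}$ has condition number at most $\hat a/\check a$.

The proof in \cite{lnz} works with ${\bf X}{\bf X}^{\rm T}$ in two stages. First, it introduces the auxiliary matrix ${\bf L}_a^{1/2}\otimes{\bf I}_N+{\bf L}_a^{-1/2}\otimes{\bf T}$ and estimates the leftover factor by a similarity argument. Second, it expands a Rayleigh quotient into three terms over three terms. The terms containing ${\bf T}{\bf T}^{\rm T}$ are compared through a lemma that inversion reverses the order of positive definite matrices, and the three ratios are recombined by the mediant inequality. The same steps are followed for space-fractional equations by Zhao, Gu and Li \cite[Theorem 3.4]{zgl} and by Lin, Dong and Hon \cite[Theorem 7]{ldh}. We know of no other proof in the literature. The later analysis of Huang, Hon, Chou and Lei \cite{hhcl} concerns a different, symmetric preconditioner.

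In this paper, we prove the theorem without any of these steps. A change of variables gives ${\bf X}=({\bf I}+{\bf H})^{-1}({\bf B}+{\bf H})$, where ${\bf B}$ is symmetric with spectrum in $[1/r,r]$, $r=\sqrt{\hat a/\check a}$, and ${\bf H}$ has a nonnegative quadratic form. For every vector ${\bf v}$, we show that
\begin{equation}\label{ball}
\|({\bf I}+{\bf B}){\bf v}-2{\bf X}{\bf v}\|_2\le\|({\bf I}-{\bf B}){\bf v}\|_2.
\end{equation}
In other words, ${\bf X}{\bf v}$ lies in the ball that has the segment from ${\bf v}$ to ${\bf B}{\bf v}$ as a diameter. The temporal matrix plays no part in this ball, and the theorem follows from the triangle inequality. We never form ${\bf X}{\bf X}^{\rm T}$, an inverse of ${\bf L}_a$ or a square root of ${\bf L}_a$.

The ingredients are classical. Inequality \eqref{ball} combines the identity
\[
2({\bf B}+{\bf H})=({\bf I}+{\bf H})({\bf I}+{\bf B})-({\bf I}-{\bf H})({\bf I}-{\bf B}),
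\]
which underlies the Peaceman--Rachford iteration \cite{pr}, with the inequality $\|({\bf I}-{\bf H}){\bf e}\|_2\le\|({\bf I}+{\bf H}){\bf e}\|_2$, known as Kellogg's lemma \cite{kellogg}. The factor $(r-1)/(r+1)$ that appears below is the contraction bound of the Hermitian and skew-Hermitian splitting method of Bai, Golub and Ng \cite{bgn}. It also occurs in the scheme of Eyre and Milton \cite{em}, whose reference coefficient is a geometric mean as well. Vettenburg and Vellekoop \cite{vv} use a nonnegative quadratic form to bound the condition number for another splitting preconditioner. Our contribution is the observation that these tools give the theorem of \cite{lnz}, with its exact constant, in a few lines. No result from these works is assumed in the proof.

Section \ref{sec:main} contains the proof and its consequences, and Section \ref{sec:end} concludes. The algorithm is unchanged, so we refer to \cite{lnz} for its implementation and for numerical experiments.

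\section{Condition Number of the Two-Sided Preconditioned Matrix}\label{sec:main}
In this section, we check the positivity of ${\bf T}$, prove one matrix lemma, and deduce the theorem.

For real symmetric matrices, ${\bf C}_1\preceq{\bf C}_2$ means that ${\bf C}_2-{\bf C}_1$ is positive semi-definite. The norm $\|\cdot\|_2$ is the Euclidean norm or the induced matrix norm, and $\kappa_2({\bf C})=\|{\bf C}\|_2\|{\bf C}^{-1}\|_2$. On the spatial discretization we make the same assumption as \cite{lnz}.

\begin{assumption}\label{ass}
The matrix ${\bf L}_p$ is symmetric and depends linearly on $p$. It is positive semi-definite when $p\ge0$ and positive definite when $p>0$.
\end{assumption}

Central differences satisfy Assumption \ref{ass}, because
\begin{equation}\label{edges}
{\bf z}^{\rm T}{\bf L}_p{\bf z}=\sum_{\{i,j\}}p({\bf x}_{ij})\,h_{ij}^{-2}\,(z_i-z_j)^2.
\end{equation}
The sum runs over the grid edges with at least one interior endpoint, ${\bf x}_{ij}$ and $h_{ij}$ are the midpoint and the length of the edge, and $z_i=0$ at boundary nodes.

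The following fact is standard, and we include its proof.

\begin{lemma}\label{time}
For $\alpha\in(0,1)$ and ${\bf z}\in\mathbb{R}^N$, we have ${\bf z}^{\rm T}{\bf T}{\bf z}\ge0$.
\end{lemma}
\begin{proof}
By \eqref{weights}, the $b_k$ are positive and decreasing, so $l_k<0$ for $k\ge1$. The Cauchy--Schwarz inequality gives $\sum_{n>k}z_nz_{n-k}\le\|{\bf z}\|_2^2$. Hence
\[
\tau^\alpha{\bf z}^{\rm T}{\bf T}{\bf z}=\sum_{k=0}^{N-1}l_k\sum_{n=k+1}^{N}z_nz_{n-k}\ge\sum_{k=0}^{N-1}l_k\|{\bf z}\|_2^2=b_{N-1}\|{\bf z}\|_2^2\ge0.
\]
\end{proof}

The next lemma contains the whole estimate.

\begin{lemma}\label{key}
Let $r\ge1$ and ${\bf B},{\bf H}\in\mathbb{R}^{n\times n}$. Suppose that ${\bf B}$ is symmetric with eigenvalues in $[1/r,r]$, and that ${\bf z}^{\rm T}{\bf H}{\bf z}\ge0$ for all ${\bf z}\in\mathbb{R}^n$. Then ${\bf I}+{\bf H}$ is invertible, and all singular values of $({\bf I}+{\bf H})^{-1}({\bf B}+{\bf H})$ lie in $[1/r,r]$.
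\end{lemma}
\begin{proof}
Invertibility follows from ${\bf z}^{\rm T}({\bf I}+{\bf H}){\bf z}\ge\|{\bf z}\|_2^2$. Given ${\bf v}\in\mathbb{R}^n$, put
\[
{\bf y}=({\bf I}+{\bf H})^{-1}({\bf B}+{\bf H}){\bf v},\qquad{\bf e}={\bf v}-{\bf y},\qquad{\bf w}=({\bf I}+{\bf B}){\bf v}.
\]
The definition of ${\bf y}$ says that ${\bf H}{\bf e}={\bf y}-{\bf B}{\bf v}$. Therefore
\begin{equation}\label{chain}
\|{\bf w}-2{\bf y}\|_2=\|{\bf e}-{\bf H}{\bf e}\|_2\le\|{\bf e}+{\bf H}{\bf e}\|_2=\|({\bf I}-{\bf B}){\bf v}\|_2\le\frac{r-1}{r+1}\,\|{\bf w}\|_2.
\end{equation}
The first inequality is ${\bf e}^{\rm T}{\bf H}{\bf e}\ge0$. The second is seen in an orthonormal eigenbasis of ${\bf B}$, since $|1-\lambda|\le\frac{r-1}{r+1}(1+\lambda)$ for $\lambda\in[1/r,r]$. By \eqref{chain} and the triangle inequality,
\begin{equation}\label{triangle}
\frac{1}{r+1}\,\|{\bf w}\|_2\le\|{\bf y}\|_2\le\frac{r}{r+1}\,\|{\bf w}\|_2.
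\end{equation}
The eigenvalues of ${\bf I}+{\bf B}$ lie in $[\frac{r+1}{r},\,r+1]$, so \eqref{triangle} gives $r^{-1}\|{\bf v}\|_2\le\|{\bf y}\|_2\le r\|{\bf v}\|_2$.
\end{proof}

\begin{theorem}[Lin, Ng and Zhi \cite{lnz}]\label{main}
Let $\alpha\in(0,1)$ and $0<\check a\le a\le\hat a$, and let Assumption \ref{ass} hold. For all $N$ and $J$, the singular values of the matrix ${\bf P}_l^{-1}{\bf A}{\bf P}_r^{-1}$ defined by \eqref{weights}--\eqref{prec} lie in $[\sqrt{\check a/\hat a},\sqrt{\hat a/\check a}]$. In particular,
\[
\sup_{N,J}\kappa_2({\bf P}_l^{-1}{\bf A}{\bf P}_r^{-1})\le\frac{\hat a}{\check a}.
\]
\end{theorem}
\begin{proof}
By Assumption \ref{ass}, ${\bf P}_r$ is symmetric positive definite. Set
\[
r=\sqrt{\hat a/\check a},\qquad{\bf B}={\bf P}_r^{-1}({\bf L}_a\otimes{\bf I}_N){\bf P}_r^{-1},\qquad{\bf H}={\bf P}_r^{-1}({\bf I}_J\otimes{\bf T}){\bf P}_r^{-1}.
\]
Then ${\bf A}={\bf P}_r({\bf B}+{\bf H}){\bf P}_r$ and ${\bf P}_l={\bf P}_r({\bf I}+{\bf H})$. Lemma \ref{time} gives ${\bf z}^{\rm T}{\bf H}{\bf z}\ge0$ for all ${\bf z}$. Since $\beta/r=\check a\le a\le\hat a=r\beta$, Assumption \ref{ass} gives $r^{-1}\beta{\bf L}_1\preceq{\bf L}_a\preceq r\beta{\bf L}_1$, that is, $r^{-1}{\bf I}\preceq{\bf B}\preceq r{\bf I}$. Now apply Lemma \ref{key} to
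\[
{\bf P}_l^{-1}{\bf A}{\bf P}_r^{-1}=({\bf I}+{\bf H})^{-1}({\bf B}+{\bf H}).
\]
\end{proof}

The convergence rate stated in \cite{lnz} follows as it does there.

\begin{corollary}
Under the hypotheses of Theorem \ref{main}, apply the conjugate gradient method to the normal equations of ${\bf X}\hat{\bf u}={\bf P}_l^{-1}{\bf f}$. The residuals ${\bf r}_k={\bf P}_l^{-1}{\bf f}-{\bf X}\hat{\bf u}_k$ satisfy
\[
\|{\bf r}_k\|_2\le2\left(\frac{\hat a-\check a}{\hat a+\check a}\right)^k\|{\bf r}_0\|_2,\qquad k\ge1.
\]
\end{corollary}
\begin{proof}
For a symmetric positive definite matrix with condition number $\kappa$, $k$ conjugate gradient steps multiply the energy norm of the error by at most $2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^k$ \cite[Theorem 38.5]{tb}. For ${\bf X}^{\rm T}{\bf X}$, this norm is $\|{\bf r}_k\|_2$, and $\sqrt\kappa\le\hat a/\check a$ by Theorem \ref{main}.
\end{proof}

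\begin{remark}\label{sharp}{\rm
The constant cannot be lowered for the scheme \eqref{edges} when $a$ is continuous, $\check a=\inf a$ and $\hat a=\sup a$. Take $N=1$, so that ${\bf T}$ is a fixed number $c>0$. Then ${\bf X}$ is similar to $(\beta{\bf L}_1+c{\bf I})^{-1}({\bf L}_a+c{\bf I})$, whose eigenvalues are positive. Each Rayleigh quotient
\[
\frac{{\bf L}_a(j,j)+c}{\beta{\bf L}_1(j,j)+c}
\]
lies between the extreme eigenvalues. By \eqref{edges}, it tends to $a({\bf x})/\beta$ as the grid is refined in every direction and node $j$ approaches ${\bf x}\in\Omega$. Since $\kappa_2({\bf X})$ is at least the ratio of the extreme eigenvalues, the supremum in Theorem \ref{main} equals $\hat a/\check a$.
}\end{remark}

\begin{remark}{\rm
Suppose that the spectrum of ${\bf B}$ in Lemma \ref{key} lies in $[m,M]$ with $0<m\le1\le M$. Using \eqref{triangle} with $r=\max\{M,1/m\}$ gives
\[
\kappa_2\big(({\bf I}+{\bf H})^{-1}({\bf B}+{\bf H})\big)\le\max\{M,1/m\}\,\frac{1+M}{1+m}.
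\]
For $[m,M]=[\frac12,\frac32]$, this is $10/3$. From the same spectral interval and the positivity of their temporal matrix, Zhao, Gu and Li \cite[Theorem 3.4]{zgl} obtain the slightly larger bound $2\sqrt3$.
}\end{remark}

\section{Concluding Remarks and Future Works}\label{sec:end}
In this paper, the condition number bound of Lin, Ng and Zhi has been reduced to the single line \eqref{chain} and the triangle inequality. The proof uses only that ${\bf T}$ has a nonnegative quadratic form and that the spatial part of ${\bf A}$ is symmetric and lies between $\check a{\bf L}_1\otimes{\bf I}_N$ and $\hat a{\bf L}_1\otimes{\bf I}_N$. It therefore applies unchanged to any temporal matrix with a nonnegative quadratic form, and to time-dependent coefficients with $\check a\le a({\bf x},t)\le\hat a$.

Two questions are not addressed here.
\begin{description}
\item[$\bullet$] Bounds on singular values control the conjugate gradient method on the normal equations. They do not by themselves explain the fast convergence of restarted GMRES observed in \cite{lnz}.
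\item[$\bullet$] By Remark \ref{sharp}, the preconditioner \eqref{prec} has no condition number bound that is independent of both the grid and $\hat a/\check a$. Such a bound would need a different preconditioner.
\end{description}

\end{document}
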